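\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{\textbf{A Short Proof of the Generalized Degrees of Freedom of the Symmetric Interference Channel with a Linear Signal Cognitive Relay}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Chaaban and Sezgin's characterization of the generalized degrees of freedom of the symmetric Gaussian interference channel with a signal cognitive relay. As in their model, the relay sends a fixed linear combination of the two source signals. The converse consists of one linear identity and one entropy inequality. Together with zero forcing and one superposition code, it determines the sum capacity to within six bits per user. Their nine-region formula follows by taking exponents. When the direct and cross gains have the same exponent, that formula needs a nondegeneracy condition, and we also treat the degenerate case. We correct their closed-form expression for weak interference, which disagrees with the nine-region formula.
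\end{abstract}

\section{Introduction}

A relay can help two interfering links by strengthening the desired signals or by cancelling the interference. It is called cognitive if it knows in advance what the sources will send. Sahin and Erkip \cite{SahErk} distinguish a relay that knows the messages from one that knows only the transmitted signals. The latter gives the interference channel with a signal cognitive relay (IC-SCR).

For the Gaussian interference channel (IC) without a relay, Etkin, Tse and Wang \cite{ETW} found the capacity to within one bit and introduced the generalized degrees of freedom (GDOF). They used a Han-Kobayashi code \cite{HanKob} whose private part reaches the unintended receiver at the noise level, and a genie-aided bound related to that of El Gamal and Costa \cite{ElGCos}.

The GDOF of the symmetric IC-SCR, with a relay that sends a fixed linear combination of the source signals, were given by Chaaban and Sezgin \cite{ChaSez}. Their converse derives five bounds, one of them from the worst case noise lemma \cite{DigCov}. It distinguishes cases according to the order of the gains and to which cross links are cancelled, and it leads to maximizations over as many as four coefficients. Four schemes are then matched to these bounds in nine regions. We know of no other proof. Dytso, Rini, Devroye and Tuninetti \cite{DytRin} later obtained constant gap results in several regimes for a relay that knows the messages. That relay is more powerful, and their bounds do not determine the GDOF of the IC-SCR.

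In this paper, we replace the case analysis by one observation. For each user and each choice of coefficients, the effective direct gain is a fixed multiple of the effective cross gain, up to an error no larger than the gain available under zero forcing. Consequently, up to a constant number of bits, nothing beats the best of three choices: use only the sources, use only the relay, or cancel the interference. No optimization has to be solved, and the nine regions merely describe the maximum of three numbers.

The other ingredients are known. Zero forcing is used as in \cite{ChaSez}, and the genie and the power split are those of \cite{ETW}. We derive what we need about them, assuming only elementary properties of entropy and the Gaussian single-user and multiple access coding theorems.

Section \ref{Model} describes the channel. Section \ref{Main} states the result and compares it with \cite{ChaSez}, whose statement needs two corrections. The converse is in Section \ref{Converse} and the schemes are in Section \ref{Ach}. Section \ref{Conc} concludes.

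\section{System Model}
\label{Model}

We use the model of \cite{ChaSez}. The direct, cross and relay gains $h_d,h_c,h_r$ are nonzero real numbers. We absorb $\sqrt P$ into them, so that all nodes have power $P=1$. Source $j\in\{1,2\}$ maps its message to a word $U_j\in\mathbb C^n$ with $\mathbb E\|U_j\|^2\le n$. The messages are independent and uniform. The sources and the relay send
\[
X_j=a_jU_j,\qquad X_r=\frac{b_1}{a_1}X_1+\frac{b_2}{a_2}X_2=b_1U_1+b_2U_2 .
\]
The real coefficients satisfy $0<a_j^2\le1$ and $b_1^2+b_2^2\le1$. They are chosen with the code, may depend on the gains, and are constant over the block.\footnote{In \cite{ChaSez} the power of $X_j$ is exactly $a_j^2P$. This allows the same codes, since one can scale $U_j$ up and $(a_j,b_j)$ down.}

The effective direct and cross gains of user $j$ are
\[
s_j=a_jh_d+b_jh_r,\qquad t_j=a_jh_c+b_jh_r ,
\]
and the receivers observe
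\begin{equation}
\label{InOut}
Y_1=s_1U_1+t_2U_2+Z_1,\qquad Y_2=s_2U_2+t_1U_1+Z_2 .
\end{equation}
The noises are independent of each other and of the messages, with i.i.d.\ $\mathcal{CN}(0,1)$ entries. Receiver $j$ decodes message $j$. Let $C_\Sigma$ be the supremum of the sum rates $R_1+R_2$ achievable with vanishing error probability. We write $C(x)=\log(1+x)$, with logarithms to base two, and $x^+=\max\{x,0\}$.

\section{Main Result}
\label{Main}

Let the gains vary so that $\rho=h_d^2\to\infty$ and the limits
\[
\alpha=\lim\frac{\log h_c^2}{\log\rho},\qquad
\beta=\lim\frac{\log h_r^2}{\log\rho},\qquad
\delta=\lim\frac{C\big((h_d-h_c)^2\big)}{\log\rho}
\]
exist in $[0,\infty)$. If $\alpha\ne1$, the third limit exists automatically and equals $\max\{1,\alpha\}$. If $\alpha=1$, it can be any number in $[0,1]$. We call the gains \emph{nondegenerate} if $\delta=\max\{1,\alpha\}$.

\begin{definition}
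The GDOF per user are $d=\lim C_\Sigma/(2\log\rho)$.
\end{definition}

We state the result using the W curve of \cite{ETW},
\[
W(\alpha)=\min\Big\{1,\ \max\Big\{\frac\alpha2,1-\frac\alpha2\Big\},\ \max\{\alpha,1-\alpha\}\Big\}.
\]

\begin{theorem}
\label{MainTheorem}
For the IC-SCR of Section \ref{Model}, with $\alpha,\beta,\delta$ as above,
\begin{equation}
\label{Formula}
d=\max\Big\{W(\alpha),\ \frac\beta2,\ \delta-(\alpha-\beta)^+\Big\}.
\end{equation}
This value is achieved with $R_1=R_2$.
\end{theorem}

For nondegenerate gains, the last term of (\ref{Formula}) equals $\max\{1,\alpha\}$, $\beta$ and $1+\beta-\alpha$, respectively, in the three cases below. Dropping dominated terms gives
\begin{equation}
\label{Three}
d=\begin{cases}
\max\{1,\alpha,\beta/2\} & \text{if }\beta\ge\alpha,\\
\max\{\beta,\min\{1,\alpha/2\}\} & \text{if }\beta\le\alpha\text{ and }\alpha\ge1,\\
\max\{1+\beta-\alpha,\min\{\alpha,1-\alpha/2\}\} & \text{if }\beta\le\alpha\le1.
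\end{cases}
\end{equation}
Each line takes three possible values. These are the nine regions of \cite{ChaSez}, listed in Table \ref{Regions} with their original numbers. For $\alpha>1$, the first two lines combine into
\[
d=\min\big\{\max\{1,\beta\},\ \max\{\beta,\alpha/2\},\ \max\{\alpha,\beta/2\}\big\},
\]
which is the closed form in \cite[Theorem 1]{ChaSez}. Indeed, the third entry of this minimum is smallest when $\beta\ge\alpha$ and largest when $\beta\le\alpha$.

\begin{table}[ht]
\centering
\begin{tabular}{clcl}
\toprule
Region & Range & $d$ & Scheme\\
\midrule
\underline2 & $\alpha\le\beta\le2$, $\alpha\le1$ & $1$ & zero forcing\\
\underline5 & $1\le\alpha\le\beta\le2\alpha$ & $\alpha$ & zero forcing\\
\underline7 & $\beta\ge\max\{2,2\alpha\}$ & $\beta/2$ & relay only\\
\midrule
\underline1 & $\alpha\ge2$, $\beta\le1$ & $1$ & sources only\\
\underline3 & $\max\{1,2\beta\}\le\alpha\le2$ & $\alpha/2$ & sources only\\
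\underline4 & $\min\{1,\alpha/2\}\le\beta\le\alpha$, $\alpha\ge1$ & $\beta$ & zero forcing\\
\midrule
\underline6 & $(1+\beta)/2\le\alpha\le2/3$ & $\alpha$ & sources only\\
\underline8 & $\min\{2\alpha-1,\alpha/2\}\le\beta\le\alpha\le1$ & $1+\beta-\alpha$ & zero forcing\\
\underline9 & $\max\{2/3,2\beta\}\le\alpha\le1$ & $1-\alpha/2$ & sources only\\
\bottomrule
\end{tabular}
\caption{The GDOF for $\alpha,\beta\ge0$ and nondegenerate gains.}
\label{Regions}
\end{table}

Two parts of the statement in \cite{ChaSez} are false if read literally.
\begin{itemize}
\item The closed form printed there for $\alpha\le1$ simplifies to $\max\{1+\beta-\alpha,\alpha\}$, which disagrees with the nine-region restatement that follows it. At $(\alpha,\beta)=(1/2,1)$ it gives $3/2$, above the single-user limit $\max\{1,\beta\}=1$. The nine-region version is the correct one, and (\ref{Three}) is its closed form.
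\item On the line $\alpha=1$, the GDOF are not a function of $\alpha$ and $\beta$ alone. Take $h_r=h_d$, so that $\beta=1$. By Theorem \ref{MainTheorem}, $h_c=2h_d$ gives the tabulated value $d=1$, whereas $h_c=h_d$ gives $d=1/2$. This is the only reason for introducing $\delta$. The same line is exceptional in \cite{DytRin}.
\end{itemize}

\section{Converse to Theorem \ref{MainTheorem}}
\label{Converse}

The vector $(s_j,t_j)$ is a combination of $(h_d,h_c)$ and $(h_r,h_r)$. Let $(u,v)$ be whichever of these two vectors has the second entry of larger modulus, with ties broken arbitrarily. Define
\[
g=\frac{(h_d-h_c)h_r}{v}
\]
and
\[
D(x,y)=\min\left\{C(x^2),\ \frac12C(x^2+y^2)+\frac12C\Big(\frac{x^2}{1+y^2}\Big),\ C\Big(y^2+\frac{x^2}{1+y^2}\Big)\right\}.
\]
Up to constants, $g$ is the direct gain left after zero forcing, and $D(x,y)$ is the rate per user in a symmetric IC with direct gain $x$ and cross gain $y$.

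\begin{theorem}
\label{RateUB}
The IC-SCR of Section \ref{Model} satisfies $C_\Sigma/2\le M+4$, where
\[
M=\max\big\{D(h_d,h_c),\ D(h_r,h_r),\ C(g^2)\big\}.
\]
\end{theorem}

We need a single information inequality, the genie-aided bound of \cite{ETW}. Appendix \ref{Genie} gives its short proof. For a code of length $n$, put
\[
J=\frac{I(U_1;Y_1)+I(U_2;Y_2)}{2n}.
\]

\begin{lemma}
\label{GenieLemma}
For any real $s_1,s_2,t_1,t_2$ in (\ref{InOut}),
\begin{equation}
\label{GenieBound}
2J\le C\Big(t_2^2+\frac{s_1^2}{1+t_1^2}\Big)+C\Big(t_1^2+\frac{s_2^2}{1+t_2^2}\Big).
\end{equation}
The bound remains true if one or both of $t_1,t_2$ are replaced by zero on its right side.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{RateUB}]
By Fano's inequality, it suffices to show that every code, with any admissible coefficients, satisfies
\begin{equation}
\label{Goal}
J\le\max\{D(u,v),\,C(g^2)\}+4 .
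\end{equation}
Write $t_j=\kappa_jv$. The choice of $v$ gives $|\kappa_j|\le2$, and substitution gives
\begin{equation}
\label{Key}
s_j-\kappa_ju=\begin{cases}
-b_jg & \text{if }(u,v)=(h_d,h_c),\\
\phantom{-}a_jg & \text{if }(u,v)=(h_r,h_r).
\end{cases}
\end{equation}
Hence $s_j^2\le4\max\{g^2,\kappa_j^2u^2\}$. Put $p_j=s_j^2/(1+t_j^2)$ and $p=u^2/(1+v^2)$. Depending on which term attains the maximum, user $j$ satisfies
\begin{itemize}
\item[(i)] $p_j\le s_j^2\le4g^2$, or
\item[(ii)] $s_j^2\le16u^2$ and $\displaystyle p_j\le\frac{4\kappa_j^2u^2}{1+\kappa_j^2v^2}\le\frac{16u^2}{1+4v^2}\le16p$.
\end{itemize}

Number the users so that $s_1^2\le s_2^2$. Lemma \ref{GenieLemma}, with both cross gains replaced by zero, gives $J\le C(s_2^2)$. If user 2 satisfies (i), then $J\le C(g^2)+2$ and we are done. Otherwise user 2 satisfies (ii), and
\begin{equation}
\label{B1}
J\le C(u^2)+4 .
\end{equation}
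Replacing only $t_1$ by zero, and using $s_1^2\le16u^2$ and $t_2^2\le4v^2$, we get
\begin{equation}
\label{B2}
J\le\tfrac12C(s_1^2+t_2^2)+\tfrac12C(p_2)\le\tfrac12C(u^2+v^2)+\tfrac12C(p)+4 .
\end{equation}
Finally, keep both cross gains. By (i) and (ii), for $j=1,2$,
\[
1+t_{3-j}^2+p_j\le1+4v^2+\max\{16p,4g^2\}\le16\max\{1+v^2+p,\ 1+g^2\},
\]
so that
\begin{equation}
\label{B3}
J\le\max\{C(v^2+p),\,C(g^2)\}+4 .
\end{equation}
If $J-4>C(g^2)$, then (\ref{B1})--(\ref{B3}) bound $J-4$ by each of the three terms defining $D(u,v)$. This proves (\ref{Goal}).
\end{proof}

We now take exponents. If $x^2=\rho^{\mu+o(1)}$ and $y^2=\rho^{\nu+o(1)}$ with $\mu,\nu\ge0$, then
\[
\frac{D(x,y)}{\log\rho}\to\min\left\{\mu,\ \frac{\max\{\mu,\nu\}+(\mu-\nu)^+}{2},\ \max\{\nu,\mu-\nu\}\right\}.
\]
The limit is $W(\alpha)$ at $(\mu,\nu)=(1,\alpha)$, and $\beta/2$ at $(\beta,\beta)$. Next, $g^2=k(h_d-h_c)^2$, where
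\[
k=\min\{1,h_r^2/h_c^2\}=\rho^{-(\alpha-\beta)^++o(1)}.
\]
Since $k\le1$, $C(g^2)$ is within one bit of $C\big(k(1+(h_d-h_c)^2)\big)$. Thus $C(g^2)/\log\rho\to(\delta-(\alpha-\beta)^+)^+$. As $\beta/2\ge0$, we obtain
\begin{equation}
\label{Limit}
\frac{M}{\log\rho}\to\max\Big\{W(\alpha),\ \frac\beta2,\ \delta-(\alpha-\beta)^+\Big\}.
\end{equation}
Together with Theorem \ref{RateUB}, this proves the converse.

\section{Achievability proof for Theorem \ref{MainTheorem}}
\label{Ach}

We show that both users can simultaneously achieve each of the three terms of $M$ to within two bits. The regions in the headings are only for orientation, since the schemes work for all gains.

\subsection{Zero Forcing (Regions \underline{2}, \underline{4}, \underline{5} and \underline{8})}

Following \cite{ChaSez}, we cancel both cross links. Take
\[
(a_j,b_j)=\frac{(h_r,-h_c)}{\sqrt2\,v},\qquad j=1,2.
\]
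These coefficients are admissible because $|v|=\max\{|h_c|,|h_r|\}$. They give $t_j=0$ and $s_j=g/\sqrt2$. Each user therefore has an interference-free channel of capacity $C(g^2/2)\ge C(g^2)-1$.

\subsection{Han-Kobayashi (Regions \underline{1}, \underline{3}, \underline{6}, \underline{7} and \underline{9})}

We use the Gaussian multiple access coding theorem in its random coding form \cite[Ch.~15]{CovTho}. Suppose that two independent i.i.d.\ complex Gaussian codebooks of rate $r$ are received with powers $A$ and $B$, in independent white Gaussian noise of power $N$. Then the error probability, averaged over the codebooks, tends to zero if
\[
r<\min\big\{C(A/N),\ \tfrac12C((A+B)/N),\ C(B/N)\big\}.
\]

\begin{lemma}
\label{HK}
If $s_1=s_2=x\ne0$ and $t_1=t_2=y\ne0$ in (\ref{InOut}), then the supremum of the achievable rates $R_1=R_2$ is at least $D(x,y)-1$.
\end{lemma}

\begin{proof}
Let $q=1/(1+y^2)$. Each $U_j$ is the sum of a common word of power $1-q$ and a private word of power $q$. All four codebooks are independent and i.i.d.\ Gaussian.

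Each receiver first decodes both common words. Averaged over the private codebooks, the remaining signal is white Gaussian noise of power $N=1+(x^2+y^2)q$. By the theorem just quoted, both receivers succeed at every common rate below $r_c$, where
\begin{align*}
r_c+\log N=\min\big\{&C(x^2+y^2q),\ \tfrac12C(x^2+y^2)+\tfrac12\log N,\ C(y^2+x^2q)\big\}.
\end{align*}
This is at least $D(x,y)$, term by term. Each receiver then subtracts the common words and decodes its own private word, treating the other as noise. This succeeds at every private rate below
\[
r_p=\log\frac{N}{1+y^2q}\ge\log N-1 .
\]
Hence $r_c+r_p\ge D(x,y)-1$. As usual, an arbitrarily small reduction of the variances makes the power constraints hold with probability tending to one, so deterministic codes with these rates exist.
\end{proof}

We apply the lemma twice.
\begin{itemize}
\item \emph{Sources only.} With $a_j=1$ and $b_j=0$, we have $(x,y)=(h_d,h_c)$. This gives the rate $D(h_d,h_c)-1$.
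\item \emph{Relay only.} With $b_j=1/\sqrt2$ and $a_1=a_2\downarrow0$, both $x$ and $y$ tend to $h_r/\sqrt2$. The function $D$ is continuous, and halving both $x^2$ and $y^2$ lowers it by at most one bit. In the limit this gives the rate $D(h_r,h_r)-2$.
\end{itemize}

The three schemes and Theorem \ref{RateUB} yield
\begin{equation}
\label{Gap}
M-2\le\frac{C_\Sigma}{2}\le M+4,
\end{equation}
where the lower bound uses equal rates. Dividing by $\log\rho$ and applying (\ref{Limit}) proves Theorem \ref{MainTheorem}. \qed

\section{Conclusion}
\label{Conc}

For the symmetric IC-SCR with fixed linear relaying, identity (\ref{Key}) controls all choices of the coefficients at once. With one genie-aided inequality, it shows that the best of three schemes comes within six bits per user of the sum capacity. The nine-region characterization of Chaaban and Sezgin follows for nondegenerate gains, and (\ref{Formula}) also covers degenerate gains on the line $\alpha=1$.

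Nonlinear relays and coefficients that vary within a codeword lie outside the model of \cite{ChaSez}, and we make no claim about them.

\appendix
\section{Proof of Lemma \ref{GenieLemma}}
\label{Genie}

Deleting the independent term $t_2U_2$ from $Y_1$ cannot decrease $I(U_1;Y_1)$, by data processing, and it does not affect $Y_2$. The same holds for $t_1U_1$ with the users exchanged. It therefore suffices to prove (\ref{GenieBound}).

As in \cite{ETW}, let $V_1=t_1U_1+Z_2$ and $V_2=t_2U_2+Z_1$. Then $Y_1=s_1U_1+V_2$, and $V_2$ is independent of $(U_1,V_1)$. Hence
\[
I(U_1;Y_1)\le I(U_1;V_1,Y_1)=h(V_1)-n\log(\pi e)+h(Y_1|V_1)-h(V_2).
\]
For $c=s_1t_1/(1+t_1^2)$, the vector
\[
Y_1-cV_1=\frac{s_1(U_1-t_1Z_2)}{1+t_1^2}+t_2U_2+Z_1
\]
has total variance at most $n\big(1+t_2^2+s_1^2/(1+t_1^2)\big)$, by independence. We have $h(Y_1|V_1)\le h(Y_1-cV_1)$, and a white Gaussian vector maximizes entropy for a given total variance. Therefore
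\[
I(U_1;Y_1)\le nC\Big(t_2^2+\frac{s_1^2}{1+t_1^2}\Big)+h(V_1)-h(V_2).
\]
Add the same inequality with the users exchanged. The finite terms $h(V_1)$ and $h(V_2)$ cancel, leaving (\ref{GenieBound}). \qed

\end{document}
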